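\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\sm}{softmax}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

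\begin{document}

\title{\huge On the Bayes Optimality of\\ Model-Agnostic Meta-Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In reinforcement learning, model-agnostic meta-learning (MAML) adapts to a new task by taking gradient steps on trajectories that it collects itself. A good initialization must therefore explore as well as exploit. Existing guarantees stop at stationary points, or bound the optimality gap by terms that are not known to vanish. We prove that MAML with a wide two-layer policy network, trained by stochastic gradient ascent from a random initialization, comes arbitrarily close to the Bayes-optimal return. This is the best return of any learning algorithm with the same interaction budget. The task distribution is arbitrary, states may be continuous, tasks may be partially observed, and there may be any number of sampled proximal inner steps. The network has step-specific weights, and training uses an entropy bonus and a penalty on extreme logits. For the policy-gradient inner step of the original MAML, we prove that gradient ascent attains the same guarantee at a linear rate whenever states and rewards take finitely many values. In contrast, every log-linear policy, and hence every linearized network, loses a constant on a two-armed bandit.
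\end{abstract}

\section{Introduction}
Model-agnostic meta-learning (MAML) \citep{finn2017} trains an initialization from which a few gradient steps give a good policy for a new subtask. In reinforcement learning (RL), the data for those steps are gathered by the policy being adapted. The initialization thus defines an entire learning algorithm, including the way it explores. The best such algorithm for a given task distribution is called Bayes-optimal \citep{duff2002}. It has been doubted that MAML can learn to explore well \citep{gupta2018}, and theory has not determined whether its training finds even the best initialization.

\citet{wang2020maml} took up the latter question. They consider one inner step of proximal policy optimization (PPO) with exact action-value functions. Under a concentrability assumption, they bound the optimality gap of a stationary point by the error of approximating a certain function with the policy's features. That function depends on the stationary point, and it is a ratio whose denominator may vanish. The bound is therefore not known to become small for any network, however wide. Since the inner step uses no samples, exploration does not arise.

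We prove that the gap can be made arbitrarily small for every task distribution, with sampled inner steps, and against the Bayes-optimal return $L^*$. Let $L(\theta)$ be the expected return of MAML on a fresh subtask, with $T$ steps of interaction and $A$ actions. For a suitable two-layer network of width at least $N^3$, stochastic gradient ascent satisfies
\[
\frac1N\sum_{\ell=0}^{N-1}\E\bigl[L^*-L(\theta_\ell)\bigr]\le \tau T\log A+o(1)\qquad\text{as }N\to\infty,
\]
where $\tau>0$ is a freely chosen entropy coefficient. Because $L(\theta)\le L^*$ for all $\theta$, this bounds the gap to the global optimum of the meta-objective. It also shows that the trained learner is nearly as good as every other meta-learner, whether based on gradients, recurrence or explicit inference.

\vskip4pt
{\noindent\bf Challenge.} Three obstacles have to be overcome.
\begin{itemize}
\item The usual analysis of a wide network replaces it by its linearization. If this is done in the inner loop, the claim is false (Proposition \ref{prop:lower}). The inner loop has to be nonlinear, and expressive at a random initialization.
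\item Early actions determine the data for later updates. The return is nonconcave even as a function of the logits, and it is flat near deterministic policies.
\item Analyses of policy gradient typically need to approximate a function that moves with the iterate, such as its advantage function. Universal approximation gives no uniform control over such targets.
\end{itemize}

\vskip4pt
{\noindent\bf Contribution.} First, we show that sampled gradient steps on a random two-layer network generate features that are dense among functions of the whole interaction history (Theorem \ref{thm:universal}). Second, we prove a weighted one-point monotonicity of the regularized return in logit space. It requires approximating only one fixed function. Together these give optimality bounds for stationary points and for stochastic gradient ascent, with a sampled PPO inner step (Theorems \ref{thm:stationary} and \ref{thm:sgd}). Third, we treat the policy-gradient inner step when states and rewards take finitely many values (Theorem \ref{thm:pg}). We know of no earlier proof that meta-training makes MAML Bayes-optimal in RL.

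The generality has a cost. Our constants are at least exponential in the horizon and in $1/\tau$, and the network must know the current step. We discuss both points after the theorems.

\vskip4pt
{\noindent\bf Related Work.} \citet{fallah2021}, \citet{ji2022} and \citet{beik2026} prove convergence of MAML in RL to stationary points. Besides \citet{wang2020maml}, global guarantees are given by \citet{molybog2020} and \citet{xu2024}, and are informative when the subtasks are similar. For supervised learning, \citet{wang2022} prove that wide networks reach zero meta-training loss, and \citet{finn2018} construct deep networks on which one gradient step approximates any learning rule. The latter is an existence result and does not address training. Memory-based meta-learners \citep{duan2016} are Bayes-optimal if they are expressive enough and their training succeeds \citep{ortega2019}. \citet{mikulik2020} observe such success empirically.

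For a single task, policy gradient is globally optimal in the tabular case \citep{agarwal2021,mei2020}. Guarantees for neural policies involve approximation errors along the iterates \citep{liu2019,wang2020npg,cayci2024} or assume that training converges \citep{agazzi2021}.

We use several known ideas. Gradient steps serve as memory in \citet{finn2018} and \citet{abbe2020}. Steps large enough to move every neuron are studied by \citet{ba2022}, and step-specific parameters appear in the MAML variant of \citet{antoniou2019}. Our outer loop is in the kernel regime of \citet{jacot2018}. The monotonicity lemma starts from the entropy-regularized gradient formula of \citet{mei2020}, uses a penalty with the role of the log barrier of \citet{agarwal2021}, and proceeds backward in time as in \citet{bagnell2003}. We also use the Fourier argument of \citet{hornik1991}, the analysis of weakly quasi-convex objectives of \citet{hardt2018}, and a path-length argument as in \citet{oymak2019}.

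\vskip4pt
{\noindent\bf Notation.} We write $[n]=\{1,\ldots,n\}$, $e_a$ for a coordinate vector, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_\nu$ for the $L_2(\nu)$-norm. For $y\in\R^A$, let $\osc(y)=\max_a y_a-\min_a y_a$. For a probability vector $p$, $\Ent(p)$ is its entropy, and $\Var_p$ and $\Cov_p$ are taken over a coordinate drawn from $p$. The Jacobian of a vector-valued map is denoted by $\nabla$.

\section{Background}
This section fixes the model of interaction and the benchmark.

\subsection{Reinforcement Learning}
A \emph{trial} has $T$ steps. At step $t$ the agent observes $s_t\in[0,1]^{d_0}$, chooses $a_t\in[A]$ with $A\ge2$, and receives $r_t\in[0,1]$. The history $h_t=(s_1,a_1,r_1,\ldots,s_t)$ lies in a compact space $\cH_t$. An \emph{environment} consists of a law for $s_1$ and Borel kernels for $(r_t,s_{t+1})$ given $(h_t,a_t)$. Repeated episodes of a Markov decision process (MDP) or of a partially observed MDP are examples. The return is $\sum_t\gamma_tr_t$, with fixed weights $\gamma_t\in[0,1]$.

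A policy is a sequence of Borel maps $\pi_t$ from $\cH_t$ to distributions on $[A]$. Bounded Borel \emph{logits} $z=(z_t)_{t\in[T]}$, with $z_t:\cH_t\to\R^A$, define the policy $\pi_t=\sm(z_t)$. We write $\E_z$ for expectation under this policy. Let $\nu_t$ be the law of $h_t$ under uniformly random actions. Under any policy, the law of $h_t$ has density
\begin{equation}\label{eq:density}
\prod_{j<t}A\,\pi_j(a_j\mid h_j)\le A^T
\end{equation}
with respect to $\nu_t$.

For $\tau>0$, the optimal entropy-regularized values are defined by $V^*_{T+1}=0$ and
\begin{equation}\label{eq:soft}
Q^*_t(h,a)=\E\bigl[\gamma_tr_t+V^*_{t+1}(h_{t+1})\mid h_t=h,a_t=a\bigr],\qquad
V^*_t(h)=\tau\log\sum_{a}e^{Q^*_t(h,a)/\tau}.
\end{equation}
We set $z^*_t=Q^*_t/\tau$, $\pi^*_t=\sm(z_t^*)$ and $D=T(1/\tau+\log A)$. All entries of $z^*_t$ lie in $[0,D]$.

\subsection{Meta-Learning}
A subtask is an environment. Each trial is run on a fresh subtask drawn from a distribution $\iota$, and the agent is not told which one. The density \eqref{eq:density} is the same in every subtask. Averaging over $\iota$ therefore gives a single environment, whose kernels are the conditional laws under uniformly random actions. From now on $\nu_t$, $z^*$ and $\E_z$ refer to this averaged environment. We assume nothing about $\iota$ beyond measurability.

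An algorithm that learns during the trial acts as a history-dependent policy. The \emph{Bayes-optimal return} is thus
\[
L^*=\sup_\pi\ \E_\pi\Bigl[\sum_{t=1}^T\gamma_tr_t\Bigr].
\]
MAML divides the trial into $K$ episodes of length $H$, so that $T=KH$, and updates its parameter between episodes. Let $I_k=\{(k-1)H+1,\ldots,kH\}$. The episodes only mark the times of the updates, and the subtask need not reset. The meta-objective $L(\theta)$ is the expected return when the trial starts from the parameter $\theta$. Taking $\gamma_t=\mathbf 1\{t\in I_K\}$ gives the usual post-adaptation objective. Taking $\gamma_t=1$ also charges the learner for exploring.

\section{Meta-Reinforcement Learning with Proximal Steps}\label{sec:ppo}
We first study a sampled form of the inner step of \citet{wang2020maml}.

\subsection{Problem Setup and Algorithm}
{\noindent\bf Network.} The input $x_t$ lists the part of $h_t$ that belongs to the current episode. Actions are one-hot encoded, the list is padded with zeros, and a constant $1$ is appended. Thus $x_t\in\cX=[0,1]^{d-1}\times\{1\}$ for some $d$. Earlier episodes affect the policy only through gradient steps. If $H=1$, the network sees only the current state.

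A neuron has parameter $u=(w,w_1,\ldots,w_T,b_1,\ldots,b_T)$, where $w,w_t\in\R^d$ and $b_t\in\R^A$. For $\theta=(u^1,\ldots,u^m)$, the logits at step $t$ are
\begin{equation}\label{eq:net}
f_t(x;\theta)=\frac1{\sqrt m}\sum_{i=1}^m b^i_t\,\sigma\bigl((w^i+w^i_t)^\top x\bigr).
\end{equation}
This is a fully connected two-layer network with input $(x,e_t\otimes x)$ and $TA$ outputs, of which step $t$ reads $A$.

\begin{assumption}[Activation]\label{asu:act}
The function $\sigma$ is real analytic on $\R$, and $\sigma''$ is integrable and not identically zero.
\end{assumption}
Assumption \ref{asu:act} is in force for the network \eqref{eq:net} throughout. It holds for tanh, the sigmoid, softplus, GELU and SiLU.

We extend the symmetric initialization used by \citet{wang2020maml} to $T$ outputs. Let $\mu$ be the law of $u$ with independent coordinates uniform on $[-1,1]$, and let $m$ be a multiple of $2^T$. Draw $m/2^T$ independent neurons from $\mu$. Replace each by the group of $2^T$ neurons obtained from all sign changes $(\pm b_1,\ldots,\pm b_T)$. The result is $\theta_0=(u_0^1,\ldots,u_0^m)$.

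\vskip4pt
{\noindent\bf Inner Level.} Set $\theta^{(1)}=\theta$. In episode $k$ the agent draws $a_t$ from $\pi_t=\sm(f_t(x_t;\theta^{(k)}))$. It then computes $G_t=1+\sum_{j\in I_k,\,j\ge t}r_j$ for $t\in I_k$ and updates all weights by
\begin{equation}\label{eq:inner}
\theta^{(k+1)}=\theta^{(k)}+\eta\sqrt m\sum_{t\in I_k}\nabla_\theta f_t(x_t;\theta^{(k)})^\top c_t .
\end{equation}
Here $\eta>0$ is any fixed number. In this section,
\begin{equation}\label{eq:ppo}
c_t=G_t\,e_{a_t}.
\end{equation}
The exact PPO step adds a multiple of the action-value function to the logits, and neural PPO fits the new logits by least squares \citep{liu2019}. With \eqref{eq:ppo}, the update \eqref{eq:inner} is one gradient step, started at $\theta'=\theta^{(k)}$, on the sampled least-squares loss
\[
\frac12\sum_{t\in I_k}\bigl(f_t(x_t;\theta')_{a_t}-f_t(x_t;\theta^{(k)})_{a_t}-G_t\bigr)^2 .
\]
The constant $1$ in $G_t$ is a baseline. Without it, an episode with no reward would leave no trace in the weights.

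\vskip4pt
{\noindent\bf Outer Level.} Running \eqref{eq:inner} along any history $h\in\cH_t$ defines logits $z_t(h;\theta)$. We maximize $L_\tau(\theta)=J(z(\theta))$, where
\begin{equation}\label{eq:J}
J(z)=\E_z\Bigl[\sum_{t=1}^T\bigl(\gamma_tr_t+\tau\Ent(\pi_t)\bigr)\Bigr]-\sum_{t=1}^T\E_{\nu_t}\bigl[B(z_t)\bigr],
\end{equation}
and
\[
B(y)=\sum_{a,a'}\psi(y_a-y_{a'}-D),\qquad \psi(v)=\sqrt{1+\max(v,0)^2}-1 .
\]
The penalty $B$ is convex, has a bounded Lipschitz gradient, and vanishes when $\osc(y)\le D$. In particular $B(z_t^*)=0$.

Let $(h_t,a_t,r_t)_t$ be a trial of MAML started from $\theta$, and let $(h'_t)_t$ be a trial with uniformly random actions. The likelihood-ratio formula shows that
\begin{equation}\label{eq:ghat}
\widehat g=\Bigl(\sum_t\bigl(\gamma_tr_t+\tau\Ent(\pi_t)\bigr)\Bigr)\sum_t\nabla_\theta\log\pi_t(a_t\mid h_t)
+\sum_t\nabla_\theta\Bigl(\tau\Ent(\pi_t)-B\bigl(z_t(h'_t;\theta)\bigr)\Bigr)
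\end{equation}
is an unbiased estimate of $\nabla L_\tau(\theta)$. All derivatives pass through the inner steps. The scores of the early episodes credit exploration, as in \citet{stadie2018} and \citet{fallah2021}.

\begin{algorithm}[ht]
\caption{Neural Meta-RL with Sampled Inner Steps}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Width $m$, number of iterations $N$, parameters $\eta,\tau>0$.
\STATE Draw the symmetric initialization $\theta_0$.
\FOR{$\ell=0,\ldots,N-1$}
\STATE On a fresh subtask, run one trial from $\theta_\ell$ with the inner steps \eqref{eq:inner}.
\STATE On another fresh subtask, run one trial with uniformly random actions.
\STATE Compute $\widehat g_\ell$ by \eqref{eq:ghat} and set $\theta_{\ell+1}=\theta_\ell+\widehat g_\ell/\sqrt N$.
\ENDFOR
\STATE {\bf Output:} $\widehat\theta$, drawn uniformly from $\theta_0,\ldots,\theta_{N-1}$.
\end{algorithmic}
\end{algorithm}

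\subsection{Theoretical Results}
We begin with the features that the inner loop generates. For $t\in I_k$, a \emph{record} is a tuple $\omega=((x_j,c_j)_{j\le(k-1)H},x)$ with $x_j,x\in\cX$ and $\|c_j\|\le2(H+1)$. Given a record and a neuron $u$, set $w^{(1)}=w$ and
\begin{gather}
w^{(l+1)}=w^{(l)}+\eta\sum_{j\in I_l}(c_j^\top b_j)\,\sigma'\bigl((w^{(l)}+w_j)^\top x_j\bigr)\,x_j,\qquad l<k,\label{eq:rec}\\
\varphi_t(\omega;u)=\sigma\bigl((w^{(k)}+w_t)^\top x\bigr),\qquad
F_t(\omega;\theta)=\frac1{\sqrt m}\sum_{i=1}^m b_t^i\,\varphi_t(\omega;u^i).\label{eq:F}
\end{gather}
A history $h\in\cH_t$ determines a record $\omega(h)$, with $x=x_t$. The update \eqref{eq:inner} does not change $w_t$ or $b_t$ before they are used, and it changes $w$ according to \eqref{eq:rec}. Hence $z_t(h;\theta)=F_t(\omega(h);\theta)$.

For $g=(g_t)_{t\in[T]}$ with $g_t\in L_2(\mu;\R^A)$, let $z^g_t(h)=\int g_t(u)\varphi_t(\omega(h);u)\ud\mu(u)$. We define the approximation error
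\begin{equation}\label{eq:E}
\cE(\delta)=\inf_g\sum_{t=1}^T\bigl(\|z^g_t-z^*_t\|^2_{\nu_t}+\delta\|g_t\|^2_\mu\bigr),\qquad\delta>0.
\end{equation}
Its target is the fixed bounded function $z^*$.

\begin{theorem}[Universality of the Inner Loop]\label{thm:universal}
For every task distribution and all $\eta,\tau>0$, we have $\cE(\delta)\to0$ as $\delta\to0$. If every $\nu_t$ has finite support, then $\cE(\delta)=O(\delta)$.
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:universal}.
\end{proof}

Below, $C$ denotes constants that depend only on $T$, $A$, $d$, $\sigma$, $\eta$ and $\tau$. They do not depend on the task distribution. Let
\[
\cB=\bigl\{\theta:\|u^i-u_0^i\|\le1\text{ for all }i\in[m]\bigr\}.
\]

\begin{theorem}[Bayes Gap of Stationary Points]\label{thm:stationary}
For $\epsilon,R>0$, let $\Theta_{\epsilon,R}$ be the set of $\theta\in\cB$ with $\|\theta-\theta_0\|\le R$ and $\|\nabla L_\tau(\theta)\|\le\epsilon$. With the convention $\sup\emptyset=0$,
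\[
\E\Bigl[\sup_{\theta\in\Theta_{\epsilon,R}}\bigl(L^*-L(\theta)\bigr)\Bigr]\le
\underbrace{\tau T\log A}_{\rm(i)}+\underbrace{C(1+R)\epsilon}_{\rm(ii)}
+\underbrace{C\,\cE(\epsilon+m^{-1/2})}_{\rm(iii)}+\underbrace{CR^2m^{-1/2}}_{\rm(iv)} .
\]
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:stationary}.
\end{proof}

Term (i) is the bias of the entropy bonus, term (ii) measures stationarity, and term (iv) comes from linearizing the outer loop. Term (iii) takes the place of the approximation error of \citet{wang2020maml}. By Theorem \ref{thm:universal}, it always vanishes as $\epsilon\to0$ and $m\to\infty$. Our main theorem concerns the iterates themselves, and has no hypothesis on where they go.

\begin{theorem}[Global Convergence]\label{thm:sgd}
For every task distribution, every $N\ge1$ and every width $m\ge N^3$, the output of Algorithm \ref{alg} satisfies
\[
\E\bigl[L^*-L(\widehat\theta)\bigr]\le\tau T\log A+C\bigl(\cE(N^{-1/2})+N^{-1/2}\bigr).
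\]
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:sgd}.
\end{proof}

\begin{corollary}[Bayes Optimality]\label{cor}
Fix a task distribution, $\eta>0$ and $\epsilon>0$, and let $\tau=\epsilon/(2T\log A)$. For all sufficiently large $N$ and all widths $m\ge N^3$,
\[
\E\bigl[L(\widehat\theta)\bigr]\ge L^*-\epsilon\ge\sup_\theta L(\theta)-\epsilon .
\]
\end{corollary}
\begin{proof}
Combine Theorems \ref{thm:universal} and \ref{thm:sgd}.
\end{proof}

The guarantee is for new subtasks, since $L$ is a population objective. It is not a claim of efficiency, because our bound on $C$ is at least exponential in $T$ and $1/\tau$. Some exponential cost is unavoidable. An environment that rewards only one secret action sequence requires on the order of $A^T$ trials, and exponential lower bounds hold for mixtures of MDPs as well \citep{kwon2021}.

The proof also identifies the mechanism. An inner step need not improve the policy by itself. It stores the episode in the hidden layer, and meta-training learns how later steps should read what is stored.

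\section{Meta-Reinforcement Learning with Policy-Gradient Steps}\label{sec:pg}
We turn to the inner step of \citet{finn2017}, and then show that two simpler models fail.

\subsection{Problem Setup and Algorithm}
We keep the network, the initialization and the functional $J$, and replace \eqref{eq:ppo} by
\begin{equation}\label{eq:pg}
c_t=G_t\,(e_{a_t}-\pi_t).
\end{equation}
The direction in \eqref{eq:inner} is now the REINFORCE estimate $\sum_{t\in I_k}G_t\nabla\log\pi_t(a_t)$. The logits $z(\theta)$ and the objectives $L$ and $L_\tau$ are defined accordingly. The new difficulty is that $c_t$ depends on the policy. Any change in early behavior therefore changes the records from which later episodes read.

As in \citet{wang2020maml}, the outer level uses exact gradients:
\begin{equation}\label{eq:gd}
\theta_{\ell+1}=\theta_\ell+\alpha\nabla L_\tau(\theta_\ell).
\end{equation}
The inner steps still use one sampled episode each.

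\subsection{Theoretical Results}
\begin{theorem}[Global Convergence with Policy-Gradient Steps]\label{thm:pg}
Suppose that states and rewards take values in fixed finite sets. For every task distribution and all $\eta,\tau>0$, there are $\alpha_0,\beta>0$, independent of $m$, with the following property. With probability tending to one as $m\to\infty$, the iterates \eqref{eq:gd} satisfy
\[
L^*-L(\theta_\ell)\le\tau T\log A+\tau D\,e^{-\beta\alpha\ell}
\qquad\text{for all }0<\alpha\le\alpha_0\text{ and all }\ell\ge0 .
\]
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:pg}.
\end{proof}

The task distribution may have infinite support. For example, Theorem \ref{thm:pg} covers every prior on Bernoulli bandits, and every prior on tabular MDPs with binary rewards. We do not know whether it extends to continuous states.

\begin{proposition}[Limits of Simpler Models]\label{prop:lower}
There is a distribution over four two-armed bandits, with $K=2$ and $H=1$, on which $L(\theta)\le L^*-1/12$ for every $\theta$ and every inner stepsize in each of the following cases.
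\begin{enumerate}
\item[(a)] The logits $f_t$ are affine in $\theta$, with arbitrary step-dependent features, and the inner step uses \eqref{eq:ppo} or \eqref{eq:pg}.
\item[(b)] Both steps use the same network $m^{-1/2}\sum_ib^i\sigma((w^i)^\top x)$, of any width, with $\sigma$ nondecreasing. The inner step uses \eqref{eq:pg} and updates the hidden weights.
\end{enumerate}
\end{proposition}
\begin{proof}
The proof is in \S\ref{pf:lower}.
\end{proof}

Case (a) includes every linearized network. It explains the factor $\sqrt m$ in \eqref{eq:inner}, which moves each neuron by an amount that does not vanish with the width. Case (b) explains why \eqref{eq:net} depends on the step.

\begin{thebibliography}{99}\small
\bibitem[Abbe and Sandon(2020)]{abbe2020} E. Abbe and C. Sandon. On the universality of deep learning. \emph{NeurIPS}, 2020.
\bibitem[Agarwal et~al.(2021)]{agarwal2021} A. Agarwal, S. Kakade, J. Lee and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 2021.
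\bibitem[Agazzi and Lu(2021)]{agazzi2021} A. Agazzi and J. Lu. Global optimality of softmax policy gradient with single hidden layer neural networks in the mean-field regime. \emph{ICLR}, 2021.
\bibitem[Antoniou et~al.(2019)]{antoniou2019} A. Antoniou, H. Edwards and A. Storkey. How to train your MAML. \emph{ICLR}, 2019.
\bibitem[Ba et~al.(2022)]{ba2022} J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu and G. Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. \emph{NeurIPS}, 2022.
\bibitem[Bagnell et~al.(2003)]{bagnell2003} J. Bagnell, S. Kakade, A. Ng and J. Schneider. Policy search by dynamic programming. \emph{NeurIPS}, 2003.
\bibitem[Beikmohammadi et~al.(2026)]{beik2026} A. Beikmohammadi, S. Khirirat and S. Magn\'usson. Personalized federated reinforcement learning via model-agnostic meta-learning: Convergence of exact and Hessian-free meta-policy gradients. arXiv:2609.22833, 2026.
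\bibitem[Cayci and Eryilmaz(2024)]{cayci2024} S. Cayci and A. Eryilmaz. Recurrent natural policy gradient for POMDPs. Preprint, 2024.
\bibitem[Duan et~al.(2016)]{duan2016} Y. Duan, J. Schulman, X. Chen, P. Bartlett, I. Sutskever and P. Abbeel. RL$^2$: Fast reinforcement learning via slow reinforcement learning. arXiv:1611.02779, 2016.
\bibitem[Duff(2002)]{duff2002} M. Duff. \emph{Optimal Learning: Computational Procedures for Bayes-Adaptive Markov Decision Processes}. PhD thesis, University of Massachusetts Amherst, 2002.
\bibitem[Fallah et~al.(2021)]{fallah2021} A. Fallah, K. Georgiev, A. Mokhtari and A. Ozdaglar. On the convergence theory of debiased model-agnostic meta-reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem[Finn et~al.(2017)]{finn2017} C. Finn, P. Abbeel and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. \emph{ICML}, 2017.
\bibitem[Finn and Levine(2018)]{finn2018} C. Finn and S. Levine. Meta-learning and universality: Deep representations and gradient descent can approximate any learning algorithm. \emph{ICLR}, 2018.
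\bibitem[Gupta et~al.(2018)]{gupta2018} A. Gupta, R. Mendonca, Y. Liu, P. Abbeel and S. Levine. Meta-reinforcement learning of structured exploration strategies. \emph{NeurIPS}, 2018.
\bibitem[Hardt et~al.(2018)]{hardt2018} M. Hardt, T. Ma and B. Recht. Gradient descent learns linear dynamical systems. \emph{JMLR}, 2018.
\bibitem[Hornik(1991)]{hornik1991} K. Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks}, 1991.
\bibitem[Jacot et~al.(2018)]{jacot2018} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem[Ji et~al.(2022)]{ji2022} K. Ji, J. Yang and Y. Liang. Theoretical convergence of multi-step model-agnostic meta-learning. \emph{JMLR}, 2022.
\bibitem[Kwon et~al.(2021)]{kwon2021} J. Kwon, Y. Efroni, C. Caramanis and S. Mannor. RL for latent MDPs: Regret guarantees and a lower bound. \emph{NeurIPS}, 2021.
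\bibitem[Liu et~al.(2019)]{liu2019} B. Liu, Q. Cai, Z. Yang and Z. Wang. Neural proximal/trust region policy optimization attains globally optimal policy. \emph{NeurIPS}, 2019.
\bibitem[Mei et~al.(2020)]{mei2020} J. Mei, C. Xiao, C. Szepesv\'ari and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. \emph{ICML}, 2020.
\bibitem[Mikulik et~al.(2020)]{mikulik2020} V. Mikulik et al. Meta-trained agents implement Bayes-optimal agents. \emph{NeurIPS}, 2020.
\bibitem[Molybog and Lavaei(2020)]{molybog2020} I. Molybog and J. Lavaei. When does MAML objective have benign landscape? arXiv:2006.00453, 2020.
\bibitem[Ortega et~al.(2019)]{ortega2019} P. Ortega et al. Meta-learning of sequential strategies. arXiv:1905.03030, 2019.
\bibitem[Oymak and Soltanolkotabi(2019)]{oymak2019} S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? \emph{ICML}, 2019.
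\bibitem[Stadie et~al.(2018)]{stadie2018} B. Stadie et al. Some considerations on learning to explore via meta-reinforcement learning. arXiv:1803.01118, 2018.
\bibitem[Wang et~al.(2020a)]{wang2020maml} L. Wang, Q. Cai, Z. Yang and Z. Wang. On the global optimality of model-agnostic meta-learning. \emph{ICML}, 2020. arXiv:2006.13182.
\bibitem[Wang et~al.(2020b)]{wang2020npg} L. Wang, Q. Cai, Z. Yang and Z. Wang. Neural policy gradient methods: Global optimality and rates of convergence. \emph{ICLR}, 2020.
\bibitem[Wang et~al.(2022)]{wang2022} H. Wang, Y. Wang, R. Sun and B. Li. Global convergence of MAML and theory-inspired neural architecture search for few-shot learning. \emph{CVPR}, 2022.
\bibitem[Xu and Zhu(2024)]{xu2024} S. Xu and M. Zhu. Meta-reinforcement learning with universal policy adaptation: Provable near-optimality under all-task optimum comparator. arXiv:2410.09728, 2024.
\end{thebibliography}

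\newpage
\appendix
\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm:universal}}\label{pf:universal}
The following lemma serves both inner steps.

\begin{lemma}[Features Determine Measures on Records]\label{lem:dense}
Let $\Omega$ be a compact set of records for step $t$ on which every $c_j$ is nonzero. Let $\varrho$ be a finite signed Borel measure on $\Omega$. If $\int\varphi_t(\omega;u)\ud\varrho(\omega)=0$ for $\mu$-almost every $u$, then $\varrho=0$.
\end{lemma}
\begin{proof}
The proof is in \S\ref{pf:dense}.
\end{proof}

Under \eqref{eq:ppo}, the map $h\mapsto\omega(h)$ is continuous on $\cH_t$, and $\|c_j\|=G_j\ge1$. The map is also injective. Indeed, $x_j$ contains $s_j$, the vector $c_j$ determines $a_j$ and $G_j$, the values $G_j$ determine the rewards of the completed episodes, and $x_t$ contains the current episode. So it is a homeomorphism onto a compact set $\Omega$ as in Lemma \ref{lem:dense}.

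Suppose that a scalar function $y\in L_2(\nu_t)$ is orthogonal to $\int g(u)\varphi_t(\omega(\cdot);u)\ud\mu(u)$ for every scalar $g\in L_2(\mu)$. By Fubini's theorem, $\int y(h)\varphi_t(\omega(h);u)\ud\nu_t(h)=0$ for almost every $u$. Applying Lemma \ref{lem:dense} to the image of the measure $y\ud\nu_t$ gives $y=0$. Hence the functions $z^g_t$ are dense in $L_2(\nu_t;\R^A)$.

Choose $g$ to make the first term of \eqref{eq:E} small, and then let $\delta\to0$. This proves the first claim. If the supports are finite, a dense subspace is the whole space. Then $z^*=z^g$ almost everywhere for some $g$, and $\cE(\delta)\le\delta\sum_t\|g_t\|_\mu^2$. \qed

\subsection{Proof of Theorem \ref{thm:stationary}}\label{pf:stationary}
Writing $\E_z$ as an expectation under uniform actions with a likelihood ratio shows that $J$ is continuously differentiable in the supremum norm. Let $\partial_tJ(z)[\zeta]$ be its derivative when $z_t$ moves in the bounded direction $\zeta$. Define
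\[
\Delta_t(z)=\tau\,\E_z\bigl[\KL(\pi_t\,\|\,\pi_t^*)\bigr]+\E_{\nu_t}\bigl[B(z_t)\bigr]\ge0 .
\]

\begin{lemma}[Weighted One-Point Monotonicity]\label{lem:mono}
For all bounded logits $z$, we have $J(z^*)-J(z)=\sum_t\Delta_t(z)$ and $|\partial_tJ(z)[\zeta]|\le C\sup_h\|\zeta(h)\|$. Moreover,
\begin{equation}\label{eq:bias}
L^*-\E_z\Bigl[\sum_t\gamma_tr_t\Bigr]\le\tau T\log A+J(z^*)-J(z).
\end{equation}
There are $\lambda_1,\ldots,\lambda_T>0$, depending only on $T$, $A$ and $\tau$, such that for all bounded logits $z$ and $\widetilde z$,
\begin{equation}\label{eq:mono}
J(z^*)-J(z)\le\sum_t\lambda_t\,\partial_tJ(z)[\widetilde z_t-z_t]+C\sum_t\|\widetilde z_t-z_t^*\|^2_{\nu_t}.
\end{equation}
\end{lemma}
\begin{proof}
The proof is in \S\ref{pf:mono}.
\end{proof}

The weights $\lambda_t$ differ from step to step. The next lemma lets us reproduce them in parameter space.

\begin{lemma}[Structure of the Adapted Network]\label{lem:net}
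The following hold for all steps $t$, records $\omega$ and actions $a$.
\begin{enumerate}
\item[(a)] $F_t(\omega;\theta_0)=0$.
\item[(b)] The spaces $\mathcal V_t=\mathrm{span}_{\omega,a}\{\nabla_\theta F_t(\omega;\theta_0)_a\}$, $t\in[T]$, are mutually orthogonal.
\item[(c)] For $\theta\in\cB$ and $i\in[m]$, we have $\|\nabla_{u^i}F_t(\omega;\theta)_a\|\le C/\sqrt m$ and $\|\nabla^2_\theta F_t(\omega;\theta)_a\|\le C/\sqrt m$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in \S\ref{pf:net}.
\end{proof}

Fix $g$ as in \eqref{eq:E}, and write $\|g\|^2=\sum_t\|g_t\|_\mu^2$. Let $v_t$ be the parameter vector whose block $b_t^i$ equals $g_t(u_0^i)/\sqrt m$ for each $i$, and whose other blocks are zero. Since $\varphi_t$ does not depend on $b_t$,
\[
\widetilde z_t(h):=\nabla_\theta z_t(h;\theta_0)\,v_t=\frac1m\sum_{i=1}^mg_t(u_0^i)\,\varphi_t(\omega(h);u_0^i).
\]
Let $\Pi_t$ be the orthogonal projection onto $\mathcal V_t$, and set
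\[
\Lambda=\sum_t\lambda_t\Pi_t,\qquad\widetilde\theta=\theta_0+\sum_t\Pi_tv_t,\qquad
\rho=\|\widetilde\theta-\theta_0\|,\qquad S=\sum_t\|\widetilde z_t-z^*_t\|^2_{\nu_t}.
\]
These objects are random only through $\theta_0$. The matrix $\Lambda$ is positive semidefinite, with $\|\Lambda\|\le C$.

Each $u_0^i$ has law $\mu$, the $m/2^T$ groups are independent, and $|\varphi_t|\le C$ on the support of $\mu$. Thus $\widetilde z_t(h)$ has mean $z_t^g(h)$ and variance at most $C\|g_t\|_\mu^2/m$. Also $\rho^2\le\sum_t\|v_t\|^2$. Therefore
\begin{equation}\label{eq:comp}
\E[\rho^2]\le\|g\|^2,\qquad\E[S]\le\sum_t\|z_t^g-z_t^*\|^2_{\nu_t}+C\|g\|^2/m .
\end{equation}

By Lemma \ref{lem:net}(b), $\nabla z_t(h;\theta_0)\Pi_j$ equals $\nabla z_t(h;\theta_0)$ if $j=t$, and is zero otherwise. Hence
\[
\nabla z_t(h;\theta_0)\,\Lambda(\widetilde\theta-\theta)=\lambda_t\bigl(\widetilde z_t(h)-\nabla z_t(h;\theta_0)(\theta-\theta_0)\bigr).
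\]
Let $\theta\in\cB$. The set $\cB$ is convex, so parts (a) and (c) of Lemma \ref{lem:net} give
\begin{align*}
\|z_t(h;\theta)-\nabla z_t(h;\theta_0)(\theta-\theta_0)\|&\le C\|\theta-\theta_0\|^2/\sqrt m,\\
\|\nabla z_t(h;\theta)-\nabla z_t(h;\theta_0)\|&\le C\|\theta-\theta_0\|/\sqrt m .
\end{align*}
Consequently, uniformly in $h$,
\[
\bigl\|\nabla z_t(h;\theta)\,\Lambda(\widetilde\theta-\theta)-\lambda_t\bigl(\widetilde z_t(h)-z_t(h;\theta)\bigr)\bigr\|\le C\bigl(\|\theta-\theta_0\|^2+\rho^2\bigr)/\sqrt m .
\]
The chain rule states that $\nabla L_\tau(\theta)^\top v=\sum_t\partial_tJ(z(\theta))[\nabla z_t(\cdot;\theta)v]$. By Lemma \ref{lem:mono}, every $\theta\in\cB$ therefore satisfies
\begin{equation}\label{eq:key}
L^*-L(\theta)\le\tau T\log A+\nabla L_\tau(\theta)^\top\Lambda(\widetilde\theta-\theta)+CS+C\,\frac{\|\theta-\theta_0\|^2+\rho^2}{\sqrt m}.
\end{equation}
For $\theta\in\Theta_{\epsilon,R}$, the second term is at most $C\epsilon(R+\rho)\le C\epsilon(1+R+\rho^2)$. Take the supremum over $\theta$, take expectations using \eqref{eq:comp}, and take the infimum over $g$. This proves the theorem. \qed

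\subsection{Proof of Theorem \ref{thm:sgd}}\label{pf:sgd}
As functions of the logits, the log-probabilities, the entropy and $B$ have bounded gradients. Thus \eqref{eq:ghat} is a linear combination of at most $2TA$ vectors $\nabla_\theta z_t(h;\theta)_a$, with coefficients bounded by $C$. By Lemma \ref{lem:net}(c), there is a constant $C_1$ such that, for $\theta\in\cB$, the block of $\widehat g$ belonging to each neuron has norm at most $C_1/\sqrt m$. In particular $\|\widehat g\|\le C_1$.

We may assume $N\ge C_1$. Otherwise the theorem follows from $L^*-L\le T$ after enlarging $C$. By induction on $\ell\le N$, each neuron of $\theta_\ell$ has moved by at most $C_1\ell/\sqrt{Nm}\le C_1/N\le1$. So all iterates lie in $\cB$, and $\|\theta_\ell-\theta_0\|^2\le C_1^2N$.

Fix $g$, use the notation of \S\ref{pf:stationary}, and let $U_\ell=(\widetilde\theta-\theta_\ell)^\top\Lambda(\widetilde\theta-\theta_\ell)\ge0$. Then
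\[
U_{\ell+1}=U_\ell-\frac2{\sqrt N}\,\widehat g_\ell^{\,\top}\Lambda(\widetilde\theta-\theta_\ell)+\frac1N\,\widehat g_\ell^{\,\top}\Lambda\widehat g_\ell .
\]
Given $\theta_0,\ldots,\theta_\ell$, the mean of $\widehat g_\ell$ is $\nabla L_\tau(\theta_\ell)$. Summing over $\ell$ and using $U_0\le C\rho^2$ gives
\[
\frac1N\sum_{\ell=0}^{N-1}\E\bigl[\nabla L_\tau(\theta_\ell)^\top\Lambda(\widetilde\theta-\theta_\ell)\bigr]\le\frac{C(1+\E[\rho^2])}{\sqrt N}.
\]
Now average \eqref{eq:key} over the iterates. By \eqref{eq:comp} and $N/\sqrt m\le N^{-1/2}$,
\[
\E\bigl[L^*-L(\widehat\theta)\bigr]\le\tau T\log A+C\Bigl(\sum_t\|z_t^g-z_t^*\|^2_{\nu_t}+\frac{1+\|g\|^2}{\sqrt N}\Bigr).
\]
Taking the infimum over $g$ proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:pg}}\label{pf:pg}
In this proof, constants may depend on the task distribution but not on $m$. Let $\cH$ be the union of the supports of $\nu_1,\ldots,\nu_T$. It is finite and closed under taking prefixes. We regard logits as vectors $z\in\R^{\cH\times[A]}$. Call the addition of a constant to all entries of some $z(h)$ a \emph{shift}. Shifts do not change $J$.

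\vskip4pt
{\noindent\bf Step 1: Gradient Domination in Logit Space.} Let $\cZ=\{z:J(z)\ge J(0)\}$. We have $J(0)\ge0$, and the first term of \eqref{eq:J} is at most $\tau D$. So $\sum_t\E_{\nu_t}[B(z_t)]\le\tau D$ on $\cZ$. Every $h\in\cH$ has positive mass, so $\osc(z(h))$ is bounded on $\cZ$. Thus $\cZ$ is compact modulo shifts, and on $\cZ$ all actions and all histories in $\cH$ have probabilities bounded away from zero.

Let $\xi=\max_h\osc(z^*(h)-z(h))$. The logarithm is Lipschitz away from zero, so Pinsker's inequality gives $\xi^2\le C\sum_t\Delta_t(z)=C(J(z^*)-J(z))$ on $\cZ$. On the other hand, \eqref{eq:mono} with $\widetilde z=z^*$ and invariance under shifts give $J(z^*)-J(z)\le C\xi\|\nabla J(z)\|$. Hence
\begin{equation}\label{eq:PL}
\sqrt{J(z^*)-J(z)}\le C\|\nabla J(z)\|,\qquad z\in\cZ .
\end{equation}

\vskip4pt
{\noindent\bf Step 2: The Records Remain Distinct.} For $h\in\cH$ and any $z$, let $\omega(h,z)$ be the record with $c_j=G_j(e_{a_j}-\sm(z(h_j)))$, where $h_j$ is the prefix of $h$ at step $j$. The only positive entry of $c_j$ is at $a_j$. In particular $c_j\ne0$.

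For fixed $z$ and $t$, the record determines $h$, one episode at a time. Once the earlier episodes are known, $x_j$ determines $h_j$, and hence $z(h_j)$. Then $c_j$ determines $a_j$ and $G_j$, and the values $G_j$ determine the rewards. The current episode is contained in $x_t$.

By Lemma \ref{lem:dense}, applied to finitely supported measures, the Gram matrix
\[
\Gamma_t(z)=\Bigl(\int\varphi_t(\omega(h,z);u)\,\varphi_t(\omega(h',z);u)\ud\mu(u)\Bigr)_{h,h'\in\operatorname{supp}\nu_t}
\]
is positive definite. It is continuous in $z$ and invariant under shifts. So there is $\kappa>0$ with $\Gamma_t(z)\succeq8\kappa^2I$ for all $t$ and all $z\in\cZ$.

Let $\widehat\Gamma_t(z)$ be the same matrix with $\mu$ replaced by the empirical law of the $u_0^i$. It is an average over independent groups of bounded functions that are Lipschitz in $z$. By the uniform law of large numbers, with probability tending to one, $\widehat\Gamma_t(z)\succeq4\kappa^2I$ for all $t$ and all $z\in\cZ$. We work on this event.

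Collect the values $F_t(\omega(h,z);\theta)$ into a vector $F(z,\theta)\in\R^{\cH\times[A]}$. By Lemma \ref{lem:net}(b), the matrix $\nabla_\theta F(z,\theta_0)\nabla_\theta F(z,\theta_0)^\top$ is block diagonal over $t$. Its $t$-th block dominates the contribution of the coordinates $b_t^i$, which is $\widehat\Gamma_t(z)\otimes I_A$. Therefore
\begin{equation}\label{eq:sing}
\|\nabla_\theta F(z,\theta_0)^\top y\|\ge2\kappa\|y\|\qquad\text{for all }y\text{ and all }z\in\cZ .
\end{equation}

\vskip4pt
{\noindent\bf Step 3: Gradient Domination in Parameter Space.} Fix $R\ge1$, to be chosen below, and consider the ball $\|\theta-\theta_0\|\le R+1$. The map $F$ and each of its derivatives in $z$ equal $m^{-1/2}$ times a sum of smooth functions of single neurons. They vanish at $\theta_0$ by Lemma \ref{lem:net}(a). As in the proof of Lemma \ref{lem:net}(c), their first derivatives in $\theta$ are $O(1)$ at $\theta_0$, and their second derivatives in $\theta$ are $O_R(m^{-1/2})$ on the ball. These bounds are uniform in $z$, because the softmax has bounded derivatives. Hence, for $m$ large enough in terms of $R$, on the ball we have
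\begin{equation}\label{eq:pert}
\|\nabla_zF(z,\theta)\|\le1+C\|\theta-\theta_0\|,\qquad
\|\nabla_\theta F(z,\theta)-\nabla_\theta F(z,\theta_0)\|\le\kappa,
\end{equation}
where $C$ does not depend on $R$.

The logits of MAML satisfy $z(\theta)=F(z(\theta),\theta)$. The entries of $F$ at a history depend only on entries of $z$ from earlier episodes. So $z(\theta)$ is obtained by applying $F(\cdot,\theta)$ to zero $K$ times, and $\nabla_zF$ is nilpotent. The first two derivatives of $z(\theta)$ are therefore $O_R(1)$ on the ball. It follows that $\nabla L_\tau$ is bounded by some $M=M(R)$ and is $M$-Lipschitz there.

Differentiating the fixed-point equation gives $\nabla z(\theta)=(I-\nabla_zF)^{-1}\nabla_\theta F$. Thus
\[
\nabla L_\tau(\theta)=(\nabla_\theta F)^\top y,\qquad\text{where }(I-\nabla_zF)^\top y=\nabla J(z(\theta)).
\]
Suppose $z(\theta)\in\cZ$. Then \eqref{eq:sing} and \eqref{eq:pert} give $\|\nabla L_\tau(\theta)\|\ge\kappa\|y\|$ and $\|\nabla J(z(\theta))\|\le(2+C\|\theta-\theta_0\|)\|y\|$. With \eqref{eq:PL}, we obtain
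\begin{equation}\label{eq:PL2}
\sqrt{J(z^*)-L_\tau(\theta)}\le C_2\bigl(1+\|\theta-\theta_0\|\bigr)\|\nabla L_\tau(\theta)\|,
\end{equation}
where $C_2$ depends on neither $R$ nor $m$.

\vskip4pt
{\noindent\bf Step 4: The Path Has Bounded Length.} Choose $R=\exp(4C_2\sqrt{\tau D})$ and $\alpha_0=1/M(R)$. Let $\delta_\ell=J(z^*)-L_\tau(\theta_\ell)$, and let $P_\ell=\sum_{j<\ell}\|\theta_{j+1}-\theta_j\|$. Since $z(\theta_0)=0$, we have $z(\theta_0)\in\cZ$ and $\delta_0\le\tau D$. We show by induction that $P_\ell\le R$ and $z(\theta_\ell)\in\cZ$.

Assume this up to $\ell$. The next step has length at most $\alpha M\le1$, so it stays in the ball. Smoothness gives
\begin{equation}\label{eq:ascent}
\delta_{\ell+1}\le\delta_\ell-\frac\alpha2\|\nabla L_\tau(\theta_\ell)\|^2 .
\end{equation}
Hence $z(\theta_{\ell+1})\in\cZ$. If $\delta_\ell=0$, then $\theta_\ell$ is a maximizer and the iterates stop moving. Otherwise, by \eqref{eq:PL2},
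\[
\sqrt{\delta_\ell}-\sqrt{\delta_{\ell+1}}\ge\frac{\alpha\|\nabla L_\tau(\theta_\ell)\|^2}{4\sqrt{\delta_\ell}}
\ge\frac{P_{\ell+1}-P_\ell}{4C_2(1+P_\ell)}\ge\frac1{4C_2}\log\frac{1+P_{\ell+1}}{1+P_\ell}.
\]
Summing gives $\log(1+P_{\ell+1})\le4C_2\sqrt{\delta_0}\le\log R$, which completes the induction.

Finally, \eqref{eq:PL2} and \eqref{eq:ascent} give $\delta_{\ell+1}\le(1-\beta\alpha)\delta_\ell\le e^{-\beta\alpha}\delta_\ell$, with $\beta=1/(2C_2^2(1+R)^2)$. The theorem follows from \eqref{eq:bias}. \qed

\section{Proofs of the Auxiliary Results}

\subsection{Proof of Lemma \ref{lem:dense}}\label{pf:dense}
{\noindent\bf Removing One Activation.} Let $\chi$ be $\sigma$, or $(\sigma')^n$ for an integer $n\ge1$. Let $X:\Omega\to\cX$ and $Y:\Omega\to\R$ be continuous, and let $\varrho'$ be a finite signed measure on $\Omega$. Suppose that $\int\chi(Y+v^\top X)\ud\varrho'=0$ for all $v\in\R^d$. We claim that
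\begin{equation}\label{eq:fact}
\int p(X)\,e^{\varsigma Y}\ud\varrho'=0\qquad\text{for all continuous }p\text{ and all }\varsigma\in\R .
\end{equation}
Fix $v$, and let $\varpi$ be the image of $\varrho'$ under $Y+v^\top X$. The last coordinate of $X$ is $1$, so $\int\chi(y_0+y)\ud\varpi(y)=0$ for all $y_0\in\R$. The same then holds for every derivative of $\chi$.

By Assumption \ref{asu:act}, $\sigma'$ is bounded and nonconstant. So $\chi$ has a derivative that is integrable and not identically zero, namely $\sigma''$ or $n(\sigma')^{n-1}\sigma''$. Its Fourier transform is nonzero on some interval, so the Fourier transform of $\varpi$ vanishes on an interval. The latter transform is entire, because $\varpi$ has compact support. Hence $\varpi=0$.

For $\varsigma\ne0$, apply this with $v/\varsigma$ in place of $v$ to get $\int e^{\varsigma Y+v^\top X}\ud\varrho'=0$. By continuity this also holds for $\varsigma=0$. The exponentials $e^{v^\top x}$ span a dense subspace of $C(\cX)$, which proves \eqref{eq:fact}.

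\vskip4pt
{\noindent\bf Removing the Episodes in Reverse Order.} The function $\varphi_t$ is jointly real analytic in $(\omega,u)$, and $\Omega$ is compact. So $u\mapsto\int\varphi_t(\omega;u)\ud\varrho$ is real analytic. It vanishes on a cube, and hence for all $u$.

Let $t\in I_k$. For $l\le k$, let $\omega_{\ge l}$ consist of $x$ and the pairs $(x_j,c_j)$ with $j\in I_l\cup\cdots\cup I_{k-1}$. We prove by downward induction on $l$ that
\begin{equation}\label{eq:ind}
\int p(\omega_{\ge l})\exp\bigl(x^\top w^{(l)}\bigr)\ud\varrho=0\qquad\text{for all continuous }p\text{ and all }u .
\end{equation}
For $l=k$, the vector $w^{(k)}$ does not depend on $w_t$. So \eqref{eq:ind} follows from \eqref{eq:fact} with $\chi=\sigma$, $X=x$, $Y=x^\top w^{(k)}$, $v=w_t$ and $\varsigma=1$.

Assume \eqref{eq:ind} for $l+1$, and substitute \eqref{eq:rec}. The vector $w^{(l)}$ does not depend on $(w_j,b_j)_{j\in I_l}$. For each $j\in I_l$, choose a multi-index $n_j\in\mathbb Z_{\ge0}^A$ with $|n_j|\ge1$. Apply $\prod_{j\in I_l}\partial_{b_j}^{n_j}$ at $b_j=0$, $j\in I_l$, and divide by a power of $\eta$. This gives
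\[
\int p(\omega_{\ge l+1})\exp\bigl(x^\top w^{(l)}\bigr)\prod_{j\in I_l}\Bigl[c_j^{n_j}\,(x^\top x_j)^{|n_j|}\,\sigma'\bigl((w^{(l)}+w_j)^\top x_j\bigr)^{|n_j|}\Bigr]\ud\varrho=0 .
\]
Each $w_j$ with $j\in I_l$ appears in just one factor. Apply \eqref{eq:fact} with $\varsigma=0$ to each $j$ in turn, absorbing the other factors into $\varrho'$. This replaces each power of $\sigma'$ by an arbitrary continuous function $p_j(x_j)$.

By the Stone--Weierstrass theorem, $p\prod_jp_j$ may then be replaced by any continuous function of $\omega_{\ge l+1}$ and $(x_j)_{j\in I_l}$. Since $x^\top x_j\ge1$, we can cancel the factors $(x^\top x_j)^{|n_j|}$.

The monomials $\prod_jc_j^{n_j}$ with all $|n_j|\ge1$ span a space containing every polynomial multiple of $\prod_j\|c_j\|^2$. This product is bounded away from zero on $\Omega$. So they span a dense subspace of the continuous functions of $(c_j)_{j\in I_l}$ on $\Omega$. A second use of the Stone--Weierstrass theorem gives \eqref{eq:ind} for $l$.

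For $l=1$ we have $\omega_{\ge1}=\omega$ and $w^{(1)}=w$. Taking $w=0$ shows that $\varrho$ annihilates every continuous function. Hence $\varrho=0$. \qed

\subsection{Proof of Lemma \ref{lem:mono}}\label{pf:mono}
By \eqref{eq:soft}, every probability vector $p$ satisfies
\[
p^\top Q_t^*+\tau\Ent(p)=V_t^*-\tau\KL(p\,\|\,\pi_t^*).
\]
Backward induction shows that the entropy-regularized return of any policy equals $\E[V_1^*]-\tau\sum_t\E[\KL(\pi_t\,\|\,\pi_t^*)]$. Since $B(z_t^*)=0$, we get $J(z^*)=\E[V_1^*]\ge L^*$ and $J(z^*)-J(z)=\sum_t\Delta_t(z)$. The bounds $\Ent\le\log A$ and $B\ge0$ then give \eqref{eq:bias}.

Let $Q_t^z(h,a)$ be the conditional mean of $\gamma_tr_t+\sum_{j>t}(\gamma_jr_j+\tau\Ent(\pi_j))$ given $h_t=h$ and $a_t=a$. It lies in $[0,\tau D]$. The same induction gives
\begin{equation}\label{eq:q}
q_t:=Q_t^*-Q_t^z=\tau\,\E_z\Bigl[\sum_{j>t}\KL(\pi_j\,\|\,\pi_j^*)\Bigm|h_t,a_t\Bigr]\in[0,\tau D].
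\end{equation}
Neither $Q_t^z$ nor the law of $h_t$ depends on $z_t$. Differentiating the softmax and the entropy yields
\begin{equation}\label{eq:dJ}
\partial_tJ(z)[\zeta]=\E_z\bigl[\Cov_{\pi_t}(Q_t^z-\tau z_t,\zeta)\bigr]-\E_{\nu_t}\bigl[\nabla B(z_t)^\top\zeta\bigr].
\end{equation}
We have $|\Cov_{\pi_t}(z_t,\zeta)|=|\Cov_{\pi_t}(\log\pi_t,\zeta)|\le\osc(\zeta)\log A$. This proves the stated bound on $|\partial_tJ(z)[\zeta]|$.

To prove \eqref{eq:mono}, fix $t$ and write $\xi=z_t^*-z_t$ and $\varepsilon=\widetilde z_t-z_t^*$. Then $Q_t^z-\tau z_t=\tau\xi-q_t$ and $\widetilde z_t-z_t=\xi+\varepsilon$. The Cauchy--Schwarz and Young inequalities give
\[
\Cov_{\pi_t}(\tau\xi-q_t,\xi+\varepsilon)\ge\frac\tau2\Var_{\pi_t}(\xi)-\frac{3\tau}2\Var_{\pi_t}(\varepsilon)-\frac3{2\tau}\Var_{\pi_t}(q_t).
\]
By \eqref{eq:density}, $\E_z[\Var_{\pi_t}(\varepsilon)]\le A^T\|\varepsilon\|^2_{\nu_t}$. By \eqref{eq:q},
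\[
\E_z[\Var_{\pi_t}(q_t)]\le\tau D\,\E_z[q_t(h_t,a_t)]\le\tau D\sum_{j>t}\Delta_j(z).
\]
Convexity gives $-\nabla B(z_t)^\top(\widetilde z_t-z_t)\ge B(z_t)-B(\widetilde z_t)$. Since $\osc(z_t^*)\le D$ and $\psi(v)\le\max(v,0)^2/2$, we have $B(\widetilde z_t)\le A\|\varepsilon\|^2$. Substituting these bounds into \eqref{eq:dJ} gives
\begin{equation}\label{eq:layer}
\frac\tau2\E_z[\Var_{\pi_t}(\xi)]+\E_{\nu_t}[B(z_t)]\le\partial_tJ(z)[\widetilde z_t-z_t]+C\|\varepsilon\|^2_{\nu_t}+\frac{3D}2\sum_{j>t}\Delta_j(z).
\end{equation}

We next show that the left side of \eqref{eq:layer} controls $\Delta_t(z)$. Fix a history. If $\osc(z_t)\le D+1$, every entry of $\pi_t$ is at least $p_0=e^{-D-1}/A$, so $\Var_{\pi_t}(\xi)\ge p_0\osc(\xi)^2/2$. Hoeffding's lemma then gives
\[
\KL(\pi_t\,\|\,\pi_t^*)=\log\sum_a\pi_t(a)\,e^{\xi_a-\pi_t^\top\xi}\le\frac{\osc(\xi)^2}8\le\frac{\Var_{\pi_t}(\xi)}{4p_0}.
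\]
If $\osc(z_t)>D+1$, then $B(z_t)\ge\sqrt2-1$, while $\KL(\pi_t\,\|\,\pi_t^*)\le D+\log A$. In both cases,
\[
\KL(\pi_t\,\|\,\pi_t^*)\le C\bigl(\Var_{\pi_t}(\xi)+B(z_t)\bigr).
\]
By \eqref{eq:density}, $\E_z[B(z_t)]\le A^T\E_{\nu_t}[B(z_t)]$. So the left side of \eqref{eq:layer} is at least $c\,\Delta_t(z)$, for some $c>0$ depending only on $T$, $A$ and $\tau$.

Define the weights recursively by
\[
c\lambda_t=1+\frac{3D}2\sum_{j<t}\lambda_j .
\]
Multiply \eqref{eq:layer} by $\lambda_t$, sum over $t$, and move all terms $\Delta_j(z)$ to the left. Each of them has coefficient one, which proves \eqref{eq:mono}. \qed

\subsection{Proof of Lemma \ref{lem:net}}\label{pf:net}
By \eqref{eq:rec}, $\varphi_t(\omega;u)$ does not depend on $b_j$ for $j\ge t$. So $b_t\varphi_t$ is odd in $b_t$, and its sum over each group of the initialization is zero. This proves (a).

For (b), let $j<t$, and take any records $\omega',\omega$ and actions $a',a$. The gradient $\nabla_u(b_{j,a'}\varphi_j(\omega';u))$ does not depend on $b_t$, and its $b_t$-block is zero. Every block of $\nabla_u(b_{t,a}\varphi_t(\omega;u))$ other than the $b_t$-block is odd in $b_t$. The inner product of the two gradients is therefore odd in $b_t$, and its sum over each group is zero.

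For (c), the records and the neurons of any $\theta\in\cB$ range over fixed compact sets. On them, the first two derivatives of $b_{t,a}\varphi_t$ in $u$ are bounded by $C$. The gradient bound follows from the factor $m^{-1/2}$ in \eqref{eq:F}. So does the Hessian bound, because the Hessian is block diagonal over neurons. \qed

\subsection{Proof of Proposition \ref{prop:lower}}\label{pf:lower}
There is one state, and $(\gamma_1,\gamma_2)=(0,1)$. The four subtasks are equally likely, and have the deterministic reward pairs
\[
(0,1/3),\qquad(1/3,0),\qquad(2/3,1),\qquad(1,2/3).
\]
Whichever arm is pulled first, $r_1$ is uniform on $\{0,1/3,2/3,1\}$. That arm is the better one exactly when $r_1\in\{1/3,1\}$. So the Bayes-optimal policy always pulls the better arm at the second step.

Fix $a_1$, and let $p(r)$ be the probability that MAML repeats $a_1$ after seeing $r_1=r$. Given $a_1$, its expected loss relative to $L^*$ is
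\[
\frac1{12}\bigl(p(0)+1-p(1/3)+p(2/3)+1-p(1)\bigr).
\]
If $p$ is nondecreasing, then $1-p(1/3)+p(2/3)\ge1$. If $p$ is nonincreasing, then $p(0)+1-p(1/3)\ge1$. It thus suffices to show that $p$ is monotone.

In case (a), $c_1$ is affine in $r_1$. So are the adapted parameter and the difference of the two adapted logits. Hence $p$ is monotone.

In case (b), $c_1=(v,-v)$, where $v$ is affine in $r_1$. Let $y_i=(w^i)^\top x$ and $\beta_i=(b^i_1-b^i_2)/\sqrt m$, where the subscripts of $b^i$ now index the two arms. After an inner step of size $\eta'>0$, the difference of the logits is
\[
\sum_{i=1}^m\beta_i\,\sigma\bigl(y_i+\eta'v\beta_i\,\sigma'(y_i)\|x\|^2\bigr).
\]
Since $\sigma$ is nondecreasing, every term is nondecreasing in $v$. Hence $p$ is monotone in this case too. \qed

\end{document}
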